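\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\flo}{\textnormal{floor}}
\newcommand{\gap}{\textnormal{gap}}

\begin{document}
\title{Identifying Patient-Specific Root Causes\\from a Single Cohort without a Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients who share a diagnosis often fall ill for different reasons. Methods that recover each patient's root causes without a known causal graph restrict the structural equations, for example to the heteroscedastic noise model. We show that the diversity of the patients can replace such restrictions. We observe only a control distribution and one unlabeled cohort, in which each patient has suffered changes to an unknown set of causal mechanisms. We require each change to make some healthy values arbitrarily unlikely. If each patient has at most one root cause, then these two distributions determine every patient's root cause probabilities for almost all root cause frequencies, under smoothness and faithfulness conditions alone. The same holds for any number of root causes per patient if the changes spare a normal range and have no locally invisible effects. It also holds for any number of root causes, without faithfulness, if the changes act on the error terms of a monotone model. The proofs yield an algorithm that finds sink nodes by comparing the average of a likelihood ratio with its minimum.
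\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{oot} causal inference seeks the place where a disease began. A mutation or an infection disturbs one mechanism, the disturbance spreads along a causal graph, and many variables look abnormal by the time of diagnosis. Treatment should ideally target the first of them.

Take the chain $X_1\to X_2\to X_3$ as an example. A shock to $X_1$ starts the disease in some patients, a shock to $X_2$ starts it in others, and a few patients suffer both. All of them receive the same label. We would like to tell each patient which shocks occurred, but we know neither the graph nor the form of the shocks, and nobody has sorted the patients into groups.

Strobl and Lasko approached this problem by first learning the causal model. They assumed linear equations with non-Gaussian errors \cite{RCI} and then the heteroscedastic noise model (HNM) $Y=m(X)+\varepsilon\sigma(X)$ \cite{GRCI}. They also reported that their algorithm is sensitive to departures from HNM. Some restriction appears unavoidable, because one distribution is compatible with an unrestricted model in every causal order.

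A study of disease however supplies two distributions, one for controls and one for patients. The premise that motivates \cite{GRCI}, namely that root causes differ between patients, makes the second distribution a mixture of natural experiments on the first. We prove that this single mixture can be taken apart.

\begin{tcolorbox}[breakable,enhanced,frame hidden]
We identify patient-specific root causes with an unknown graph and nonparametric mechanisms as follows:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We prove that one cohort suffices when each patient has at most one root cause, even if the shocks rewrite the structural equations (Theorem \ref{thm:one}).
\item We allow any number of root causes per patient with unknown patterns of co-occurrence (Theorems \ref{thm:many} and \ref{thm:error}). Shocks to error terms need no faithfulness assumption.
\item We identify the Shapley values of \cite{GRCI} without HNM (Corollary \ref{cor:shap}).
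\item We give a Fisher consistent algorithm built on a new test for sink nodes (Section \ref{sec:alg}).
\end{enumerate}
\end{tcolorbox}
\noindent Each theorem holds for \emph{every} system and \emph{every} collection of shocks that meet its hypotheses. We exclude only a null set of values of the finitely many frequencies with which the root causes occur. Section \ref{sec:ex} shows that this exclusion is necessary.

\section{Background}
\subsection{Definitions}
Let $\bm X=(X_1,\dots,X_p)$ take values in $\mathbb R^p$, and write $\bm X_S$ for the subvector indexed by $S\subseteq[p]$. The control distribution $P$ factorizes according to a directed acyclic graph (DAG) $\G$. We write $\Pa(i)$ for the parents of $i$ and call the conditional law of $X_i$ given $\bm X_{\Pa(i)}$ its \emph{mechanism}. A \emph{causal order} lists parents before their children. We assume that all marginal densities of $P$, including the joint density, are positive and continuous. Expectations and independence statements refer to $P$.

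A structural equation model $X_i=f_i(\bm X_{\Pa(i)},E_i)$ with independent error terms is \emph{monotone} if each $f_i$ is continuous and strictly increasing in $E_i$. HNM is a special case. In a monotone model, $E_i$ is a one-to-one function of the \emph{rank} $U_i$, which we obtain by evaluating the distribution function of $X_i$ given $\bm X_{\Pa(i)}$ at $\bm X$. The ranks are independent and uniform. Every $P$ admits a monotone model in every ordering of the variables \cite{Rosenblatt}.

A continuous function \emph{depends on} $x_j$ if changing $x_j$ alone can change its value.

\subsection{Related Work}
Linear non-Gaussian, additive noise, post-nonlinear and heteroscedastic models identify the graph from one distribution, apart from exceptional cases \cite{Shimizu,Hoyer,Zhang,GRCI,Immer}. Root causal methods with an unknown graph have likewise used linear, additive or heteroscedastic equations \cite{RCI,GRCI,EEL,Li,Multi}. Budhathoki et al.\ allow general equations but take the graph as given \cite{Budhathoki}.

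A second line of work uses several labeled environments. Squires et al.\ and Jaber et al.\ treat interventions with unknown targets \cite{Squires,Jaber}, and Perry et al.\ select the graph that needs the fewest changes of mechanism \cite{Perry}. Montagna and Locatello identify an arbitrary invertible acyclic model from two auxiliary environments, assuming faithfulness and sufficiently variable shifts in all error terms \cite{Montagna}. In each of these results, all samples in an environment receive the same intervention.

Work on mixtures of interventions comes closest to ours. Kumar and Sinha disentangle a mixture in a discrete network with a known causal order, under an exclusion condition on the targets \cite{KumarSinha}. Kumar, Shiragur and Uhler remove the need for the order in linear Gaussian models with single-node interventions, using the identifiability of Gaussian mixtures \cite{KumarUhler}. Saeed et al.\ find the variables whose mechanisms vary within a mixture but do not identify its components \cite{Saeed}.

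We borrow three ideas. Our irreducibility condition is a conditional version of the one used in mixture proportion estimation \cite{Blanchard}, and it plays the role of the exclusion condition in \cite{KumarSinha}. Assumption A2 below is a form of the direct interventional faithfulness of \cite{Squires}. We remove sink nodes one at a time as in \cite{Peters,GRCI}, but with a different test.

\begin{tcolorbox}[breakable,enhanced,frame hidden]
Our results go beyond this work because they simultaneously:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item use a single unlabeled cohort besides the controls;
\item leave the mechanisms and shocks nonparametric;
\item need no knowledge of the graph or causal order;
\item permit several root causes in one patient.
\end{enumerate}
\end{tcolorbox}

\section{The Shock Mixture Model}
\subsection{Definition}
We describe a shock by the ratio of the new conditional density of a variable to the healthy one.

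\begin{definition}[Shock]
A shock at $i$ is a continuous function $w_i(x_i,\bm x_{\Pa(i)})\ge0$ with $\E(w_i\mid\bm X_{\Pa(i)})=1$ that is irreducible:
\begin{equation}\label{eq:irr}
\inf_{x_i}w_i(x_i,\bm x_{\Pa(i)})=0\quad\text{for every }\bm x_{\Pa(i)}.
\end{equation}
\end{definition}
\noindent Equation \eqref{eq:irr} says that no positive fraction of the healthy mechanism survives inside the shocked one. It holds for a knockdown that confines $X_i$ to low values. For a Gaussian mechanism, it holds if the shock reduces the variance, or moves the mean at a fixed variance, at every value of the parents.

Put $w_I=\prod_{i\in I}w_i$ with $w_\emptyset=1$. A patient shocked at the variables in $I$ follows the distribution $Q_I$ defined by $dQ_I=w_I\,dP$.

\begin{definition}[Shock mixture model]
A shock mixture model (SMM) of order $k$ consists of $P$, $\G$, a set $R\subseteq[p]$ of possible root causes, a shock $w_i$ for each $i\in R$, and a probability distribution $\pi$ on the subsets of $R$ with at most $k$ members. We require $\pi_i:=\pi_{\{i\}}>0$ for each $i\in R$. The patients follow $Q=\sum_I\pi_IQ_I$, so that
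\begin{equation}\label{eq:r}
r:=\frac{dQ}{dP}=\sum_I\pi_Iw_I.
\end{equation}
\end{definition}
\noindent We observe $P$ and $Q$ and nothing else. The frequency $\pi_\emptyset$ accounts for patients with no shock among the measured variables, such as misdiagnosed ones. We assume that each $Q_I$ of the true model has continuous marginal densities. We then use the continuous versions of $\E(w_I\mid\bm X_S)$ and of $r_S:=\E(r\mid\bm X_S)$. The function $r_S$ is the likelihood ratio of $\bm X_S$ between patients and controls.

An \emph{error shock} has the form $w_i=h_i(U_i)$. It changes the law of an error term and leaves the equation intact, which is how \cite{GRCI} pictures a root cause. Irreducibility is only a normalization for such shocks. Indeed, any density $\tilde h\ne1$ on $(0,1)$ equals $\gamma+(1-\gamma)h$ with $\gamma=\inf\tilde h<1$ and $\inf h=0$. We may regard it as the shock $h$ taking effect with probability $1-\gamma$. This transforms $(\pi_I)_{I\ne\emptyset}$ by an invertible linear map.

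\subsection{Identifiability}
\begin{definition}[Identifiability]
A competitor of an SMM of order $k$ is any SMM $(\G',R',w',\pi')$ of order $k$ with the same $P$ and $Q$. The SMM is identifiable if every competitor with $|R'|\le|R|$ has $R'=R$, $w'=w$ and $\pi'=\pi$.
\end{definition}
\noindent An identifiable model is thus the unique explanation with the fewest possible root causes. Two identifiable models with the same $P$ and $Q$ must agree on $(R,w,\pi)$.

We say that a statement holds for \emph{generic frequencies} if, with $P,\G,R$ and $w$ fixed, it holds whenever $(\pi_I)_{1\le|I|\le k}$ lies outside a closed cone of Lebesgue measure zero. Such a cone is also null within each slice where $\pi_\emptyset<1$ is fixed, including $\pi_\emptyset=0$.

The first two theorems use the following faithfulness conditions, where $Q_i=Q_{\{i\}}$:
\begin{enumerate}[leftmargin=*,label=A\arabic*.]
\item If $i,j\in R$ and $j\in\Pa(i)$, then $X_i$ has different laws under $Q_j$ and $P$.
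\item If $i\in R$ and $i\notin S$, then $X_i$ has different conditional laws given $\bm X_S$ under $Q_i$ and $P$. Equivalently, $\E(w_i\mid\bm X_{S\cup i})$ depends on $x_i$.
\end{enumerate}
These are conditions of the kind used with separate, labeled experiments. Our main result says that they suffice after the experiments have been pooled and the labels lost.

\begin{theorem}\label{thm:one}
Consider an SMM of order one that satisfies A1 and A2. Assume that each $w_i$:
\begin{itemize}
\item is continuously differentiable;
\item has limits in $[0,\infty]$ as $x_i\to\pm\infty$, for every $\bm x_{\Pa(i)}$.
\end{itemize}
Then the SMM is identifiable for generic frequencies.
\end{theorem}

We next allow several root causes in one patient. A shock \emph{spares a normal range} if, for every $\bm x_{\Pa(i)}$, there is an $x_i$ such that $w_i$ vanishes on a neighborhood of $(x_i,\bm x_{\Pa(i)})$. The range is unknown, may be small, and may move with the parents.

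\begin{theorem}\label{thm:many}
Consider an SMM of any order that satisfies A1 and A2. Assume for each $j\in R$ that:
\begin{itemize}
\item $w_j$ spares a normal range;
\item for each $S\not\ni j$, the function $\E(w_j\mid\bm X_S)$ is constant if it is constant on a non-empty open set.
\end{itemize}
Then the SMM is identifiable for generic frequencies.
\end{theorem}
\noindent The second condition holds whenever these conditional expectations are real analytic. The shock itself need not be analytic, because $X_j$ is integrated out. Every error shock in a linear Gaussian model satisfies the condition, for example.

Competitors in Theorems \ref{thm:one} and \ref{thm:many} need not satisfy A1, A2 or the bulleted conditions. Moreover, if $R$ contains the parents of its members, then both theorems hold without A2 and without the bound $|R'|\le|R|$. We can read the parents of $i\in R$ off $w_i$ provided that $w_i$ depends on all of them. This gives the entire DAG when $R=[p]$.

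Error shocks require neither faithfulness nor a normal range.

\begin{theorem}\label{thm:error}
Assume that the distribution function of each variable given any set of other variables is continuously differentiable under $P$. Consider SMMs of any order $k$ whose shocks are error shocks $h_i(U_i)$ with continuously differentiable $h_i$. Every such SMM is identifiable within this class for generic frequencies. If $h_i$ is not constant on any interval, then every competitor in the class with $|R'|\le|R|$ also has the same rank $U_i$.
\end{theorem}
\noindent The theorem has no exceptional equations, error distributions or shock shapes. In particular, it covers linear Gaussian systems, where $P$ alone cannot orient an isolated edge. The longer proofs appear in the Supplementary Materials.

\subsection{Shock Extraction}
Two variables convey the idea. Let $X_1\to X_2$ and $r=\pi_1w_1(x_1)+\pi_2w_2(x_2,x_1)$. Averaging over the effect gives $\pi_1w_1+\pi_2$, whereas minimizing over the effect gives $\pi_1w_1$. The two results differ by a constant. The difficulty lies in proving that the same does not happen for the cause.

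For $j\in M\subseteq[p]$, define two functions of $\bm z=\bm x_{M\setminus j}$:
\begin{align*}
\flo(\bm z)&=\inf_{x_j}r_M(x_j,\bm z),\\
\gap(\bm z)&=r_{M\setminus j}(\bm z)-\flo(\bm z).
\end{align*}
We say that $j$ passes the \emph{global gap test} if the gap is constant. It passes the \emph{local gap test} if the gap is constant on the set where $\flo(\bm z)=\inf r_M$. Both tests involve only $P$ and $Q$.

Call $M$ \emph{clean} if the shocks in $R\cap M$ depend only on $\bm x_M$, and $\E(w_I\mid\bm X_M)=w_{I\cap M}$ for all $I\subseteq R$. The set $[p]$ is clean, and every clean set satisfies
\begin{equation}\label{eq:clean}
r_M=\sum_I\pi_Iw_{I\cap M},\qquad\inf_{\bm x_M}\sum_{i\in R\cap M}w_i=0.
\end{equation}
The second identity follows by choosing the coordinates in a causal order and using \eqref{eq:irr} at each step.

Call $j\in M$ \emph{removable} if no $w_i$ with $i\in(R\cap M)\setminus j$ depends on $x_j$ and, in case $j\in R$, we also have $\E(w_j\mid\bm X_{M\setminus j})=1$. Removable variables play the role of sink nodes.

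\begin{lemma}\label{lem:easy}
Let $M\neq\emptyset$ be clean. Its last member in a causal order is removable. If $j$ is removable, then $M\setminus j$ is clean, and $r_M$ depends on $x_j$ if and only if $j\in R$. Such a $j$ passes the local gap test, and it passes the global gap test if $k=1$. If $j\in R$, then
\begin{equation}\label{eq:extract}
w_j=\frac{r_M-\flo}{\gap}.
\end{equation}
\end{lemma}
\begin{proof}
A shock depends on no later variable and has conditional mean one given the earlier ones, so the last member is removable. Let $j$ be removable. Conditioning $w_{I\cap M}$ on $\bm X_{M\setminus j}$ gives $w_{I\cap(M\setminus j)}$, so $M\setminus j$ is clean.

If $j\notin R$, then $r_M$ does not depend on $x_j$ and the gap is zero. If $j\in R$, then \eqref{eq:clean} gives $r_M=A(\bm z)+B(\bm z)w_j$ with $B\ge\pi_j>0$. Hence $\flo=A$ and $\gap=B$, which proves \eqref{eq:extract}. We have $B=\pi_j$ when $k=1$. In general, \eqref{eq:clean} and $\pi_i>0$ imply that $A=\inf r_M$ only where all other shocks in $R\cap M$ vanish. The function $B$ is constant there.
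\end{proof}

The converse is the core of the paper.

\begin{lemma}\label{lem:hard}
Use the global gap test under the hypotheses of Theorem \ref{thm:one} and the local gap test under those of Theorem \ref{thm:many}; A2 is not needed. For generic frequencies, the following holds for every clean $M$ and $j\in M$:
\begin{enumerate}[label=(\alph*)]
\item if $j\in R$ passes the test, then $j$ is removable;
\item if $j\notin R$ and $r_M$ does not depend on $x_j$, then $j$ is removable.
\end{enumerate}
\end{lemma}
\noindent The floor need not be analytic in $\pi$, so the usual genericity argument does not apply to the global test. We use convexity instead. Passing the test at generic frequencies forces the floor to be locally linear in $\pi$. Linearity then confines $\E(w_j\mid\bm X_{M\setminus j})$ to a translate of the critical and limiting values of $w_j$. Those values form a null set, so the shock at $j$ cannot be felt downstream.

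\section{Patient-Specific Root Causes}
\subsection{Definition}
\begin{definition}[Root cause probability]
The probability that $X_i$ is a root cause for a patient with measurements $\bm x$ is
\begin{equation}\label{eq:post}
\rho_i(\bm x)=\frac{1}{r(\bm x)}\sum_{I\ni i}\pi_Iw_I(\bm x).
\end{equation}
\end{definition}
\noindent This is the posterior probability that $i$ belongs to the patient's shocked set, and it is defined $Q$-almost everywhere. Each of our three theorems identifies it. They also identify the posterior $\pi_Iw_I/r$ of the entire set. An analyst who knew the true graph and every labeled distribution $Q_I$ would compute the same posterior.

Strobl and Lasko instead score $X_i$ by its Shapley value in the game $S\mapsto\E(f\mid\bm E_S)$, where $f$ denotes the log-odds of disease \cite{GRCI}. The function $f$ equals $\log r$ plus a constant when $P$ describes healthy controls. When $P$ describes the whole population, the probability of disease equals $r$ times the prevalence. In both cases $f$ is a function of $r$.

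\begin{corollary}\label{cor:shap}
Assume the setting of Theorem \ref{thm:error} with generic frequencies and $\E|f|<\infty$. Every competitor in that class with $|R'|\le|R|$ assigns the true Shapley values to almost every patient.
\end{corollary}
\begin{proof}
The function $f$ depends on the independent error terms only through the variables $w_i=h_i(U_i)$. Hence $\E(f\mid\bm E_S)=\E(f\mid w_i,\,i\in S\cap R)$. The same formula holds for the competitor, which has the same $R$ and $w$.
\end{proof}

\subsection{The Peel-Shocks Algorithm}\label{sec:alg}
Algorithm \ref{alg} first finds $R$ with conditional independence tests. The function $r_{S\cup i}$ fails to depend on $x_i$ exactly when $X_i$ is independent of the diagnostic label given $\bm X_S$. The algorithm then extracts the shocks from the bottom of the graph upwards.

\begin{algorithm}[t]
\KwIn{$P$, $Q$, the order $k$, a bound $d$ on the number of parents}
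\KwOut{$R$, $w$, $\pi$, $\rho$}
$R\leftarrow\{i: r_{S\cup i}$ depends on $x_i$ for all $S\not\ni i$ with $|S|\le d\}$\label{line:R}\;
$M\leftarrow[p]$\;
\Repeat{$M=\emptyset$}{
Find $j\in M\cap R$ that passes the gap test, or $j\in M\setminus R$ such that $r_M$ does not depend on $x_j$\label{line:find}\;
\lIf{$j\in R$}{compute $w_j$ by \eqref{eq:extract}}
$M\leftarrow M\setminus j$\;
}
Solve \eqref{eq:r} for $\pi$ and compute $\rho$ by \eqref{eq:post}\;
\caption{Peel-Shocks}\label{alg}
\end{algorithm}

\subsubsection{Correctness}
\begin{theorem}[Fisher consistency]
Assume the hypotheses of Theorem \ref{thm:one} or \ref{thm:many}, and use the corresponding gap test. For generic frequencies, Peel-Shocks returns the true $R$, $w$, $\pi$ and $\rho$.
\end{theorem}
\begin{proof}
A variable $i\notin R$ keeps its mechanism in every $Q_I$, so Line \ref{line:R} excludes it with $S=\Pa(i)$. Line \ref{line:R} retains every $i\in R$ by Lemma \ref{lem:basic}(b) in the Supplementary Materials. If $M$ is clean, then Line \ref{line:find} finds a candidate by Lemma \ref{lem:easy}, and every candidate is removable by Lemma \ref{lem:hard}. Thus $M$ stays clean and \eqref{eq:extract} returns the true shocks. The solution $\pi$ is unique by Lemma \ref{lem:basic}(a).
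\end{proof}

\subsubsection{Complexity and Stability}
Line \ref{line:R} performs $O(p^{d+1})$ tests, and the loop performs at most $p(p+1)/2$. The algorithm never searches over orderings. When $k=1$, the constant gap is $\pi_j$ itself.

The case $k=1$ is also stable under uniform estimation error. Every decision asks whether an oscillation (supremum minus infimum) is zero. Let $\Delta>0$ be the smallest non-zero value among these finitely many oscillations. If every $r_S$ is known to within $\varepsilon$ in the supremum norm, then every oscillation is known to within $4\varepsilon$. Any threshold in $(4\varepsilon,\Delta-4\varepsilon)$ therefore reproduces the correct decisions. We then recover $\pi_jw_j=r_M-\flo$ to within $2\varepsilon$.

\section{Examples}\label{sec:ex}
We give four exact examples with $k=1$ that mark the limits of the theory.

\textbf{Exceptional frequencies exist.} Let $E_1,E_2$ be standard Gaussian, $X_1=E_1$ and $X_2=cE_1+sE_2$, where $c,s>0$ and $c^2+s^2=1$. Take $w_i=E_i^2$ and $\pi_1+\pi_2=1$. Theorems \ref{thm:one} and \ref{thm:error} both apply. The gap of the cause $X_1$ equals
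\[
a+\frac{c^2s^2(\pi_1-\pi_2)^2}{a}\,x_2^2,\qquad a=\pi_1s^2+\pi_2c^2.
\]
The test therefore rejects the wrong direction unless $\pi_1=\pi_2$. In that case $2r=E_1^2+E_2^2=X_2^2+T^2$, where $T=(X_1-cX_2)/s$ is the error term of the backward model. The backward model is then a competitor, and it replaces $\rho_1=X_1^2/(2r)$ by $T^2/(2r)$.

\textbf{Irreducibility must be conditional.} Suppose that \eqref{eq:irr} only required an infimum of zero over all arguments jointly. Let $|r-1|\le1/(2p)$, as happens with bounded shocks and $\pi_\emptyset$ near one. Choose any ordering with its complete DAG. Put $\delta_j=r_{S\cup j}-r_S$, where $S$ contains the predecessors of $j$. For each $\delta_j\not\equiv0$, set $\pi_j'=-\inf\delta_j\le1/p$ and $w_j'=1+\delta_j/\pi'_j$. Then $r=1-\sum_j\pi_j'+\sum_j\pi_j'w_j'$, so every ordering would fit.

\textbf{A1 cannot be dropped from Theorem \ref{thm:one}.} Let $X_1,X_2$ be independent standard Gaussians. Let $\eta=\eta_1(x_1)\eta_2(x_2)\not\equiv0$, where each factor is smooth, small, centered and supported in $[1,2]$. The graph $X_1\to X_2$ with shocks $x_1^2$ and $x_2^2+\eta$ violates A1. Whenever $\pi_2\le\pi_1$, the graph $X_2\to X_1$ with shocks $x_1^2+(\pi_2/\pi_1)\eta$ and $x_2^2$ is a competitor.

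\textbf{Confounded root causes are not identifiable.} Keep the preceding $P$ and $\eta$. Let $Q_1$ and $Q_2$ have likelihood ratios $x_1^2+\tau\eta/\pi_1$ and $x_2^2-\tau\eta/\pi_2$ for small $\tau$. The mixture does not depend on $\tau$, but the root cause probabilities do. Each $\tau$ arises from a model with a hidden common cause $(A_1,A_2,B_1,B_2)$. Indeed, $Q_i$ preserves the law of the other variable, so we can arrange $(A_1,A_2)\sim P$, $(B_1,A_2)\sim Q_1$ and $(A_1,B_2)\sim Q_2$. The shock at $i$ replaces the equation $X_i=A_i$ by $X_i=B_i$.

Hidden variables do no harm if they are neither shocked nor parents of members of $R$. We then give each member of $R$ its true parents and give every other observed variable all of its observed predecessors. This defines an SMM over the observed variables with the same shocks.

\section{Conclusion}
A control distribution and one heterogeneous cohort can identify patient-specific root causes without a known graph or a noise model. The restriction that \cite{GRCI} places on the equations moves to the way in which patients differ from controls. The two sets of assumptions are not nested, since \cite{GRCI} lets the diagnosis depend on the error terms arbitrarily.

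Our results concern populations. We have not run experiments or derived sample complexities, and estimating the infimum of a density ratio is hard in high dimensions. We also leave open the case of several root causes per patient when the shocks neither spare a normal range nor act on error terms.

\section*{Supplementary Materials}
\subsection*{Proofs for General Shocks}
There are finitely many subsets and orderings of $[p]$. We may therefore discard one closed null cone of frequencies for each choice of them.

\begin{lemma}\label{lem:basic}
(a) The functions $w_I$, $I\subseteq R$, are linearly independent. (b) Under A2 and for generic frequencies, $r_{S\cup i}$ depends on $x_i$ for all $i\in R$ and $S\not\ni i$.
\end{lemma}
\begin{proof}
(a) Let $j$ be the last member of $R$ in a causal order. A linear relation reads $A+Bw_j=0$, where $A$ and $B$ are combinations of the $w_I$ with $j\notin I$. They depend only on predecessors of $j$. Letting $w_j\to0$ along $x_j$ gives $A=0$. Conditioning on the predecessors then gives $B=0$. Now use induction on $|R|$.

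(b) By A2, the function $\E(w_i\mid\bm X_{S\cup i})$ differs at two points that differ only in $x_i$. Equality of $r_{S\cup i}$ at these points is a homogeneous linear equation in $(\pi_I)_{I\ne\emptyset}$ in which $\pi_i$ has a non-zero coefficient. Discard this hyperplane.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Fix a clean $M$ and $j\in M$. Neither cleanness nor removability involves $\pi$.

For part (b), suppose that $j\notin R$ is not removable. Some $w_i$ with $i\in R\cap M$ then depends on $x_j$. By \eqref{eq:clean} and the argument for Lemma \ref{lem:basic}(b), $r_M$ depends on $x_j$ for all frequencies outside a hyperplane.

For part (a), let $j\in R$ and put $e_i(\bm z)=\E(w_i\mid\bm X_{M\setminus j}=\bm z)$. It suffices to prove $e_j\equiv1$. Indeed, $\bm X_{M\setminus j}$ then has the same law under $Q_j$ and $P$. Hence $j$ has no child in $R\cap M$ by A1, and $j$ is removable.

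\emph{The global test.} Put $J=R\cap M$. Collect $(w_i)_{i\in J}$ and $(e_i)_{i\in J}$ in the non-negative vectors $\bm w(t,\bm z)$ and $\bm e(\bm z)$, where $t=x_j$.

\emph{Step 1: a convex cone.} For $\theta\in(0,\infty)^J$, define
\begin{align*}
\varphi_{\bm z}(\theta)&=\inf_t\theta\cdot\bm w(t,\bm z),\qquad\kappa(\theta)=\inf_{\bm z}\theta\cdot\bm e(\bm z),\\
\psi_{\bm z}(\theta)&=\theta\cdot\bm e(\bm z)-\varphi_{\bm z}(\theta)-\kappa(\theta).
\end{align*}
The functions $\varphi_{\bm z}$ and $\kappa$ are finite, concave and positively homogeneous. Thus $\psi_{\bm z}$ is convex, and
\[
C=\{\theta:\psi_{\bm z}(\theta)\le0\text{ for all }\bm z\}
\]
is a convex cone that does not depend on $\pi$. The boundary of a convex set is closed and null. We discard the frequencies for which $\theta^\circ=(\pi_i)_{i\in J}$ lies on the boundary of $C$.

\emph{Step 2: the floor is linear.} By \eqref{eq:clean}, the gap equals $\theta^\circ\cdot\bm e(\bm z)-\varphi_{\bm z}(\theta^\circ)$. Suppose that it equals a constant $g$. Equation \eqref{eq:clean} also gives $\inf_{\bm z}\varphi_{\bm z}(\theta^\circ)=0$. Taking the infimum over $\bm z$ in $\theta^\circ\cdot\bm e(\bm z)=g+\varphi_{\bm z}(\theta^\circ)$ yields $\kappa(\theta^\circ)=g$. Hence $\psi_{\bm z}(\theta^\circ)=0$ for every $\bm z$. In particular, $\theta^\circ$ belongs to $C$ and therefore to its interior $O$.

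Each convex function $\psi_{\bm z}$ now attains its maximum over the open convex set $O$ at $\theta^\circ$, so it vanishes on $O$. The concave functions $\varphi_{\bm z}$ and $\kappa$ thus have a linear sum on $O$. Each must be affine there, and hence linear by homogeneity. Writing $\kappa(\theta)=\theta\cdot\bm c$, we obtain
\begin{equation}\label{eq:lin}
\inf_t\theta\cdot\bm w(t,\bm z)=\theta\cdot(\bm e(\bm z)-\bm c)
\end{equation}
for all $\theta\in O$ and all $\bm z$.

\emph{Step 3: critical values.} Fix $\bm z$, and let $(t_n)$ be a minimizing sequence in \eqref{eq:lin} for $\theta^\circ$. The vectors $\bm w(t_n,\bm z)$ are bounded, because they are non-negative and $\theta^\circ$ is positive. Pass to a subsequence with $\bm w(t_n,\bm z)\to\bm b$ and $t_n\to t^*\in[-\infty,\infty]$. The linear function $\theta\mapsto\theta\cdot(\bm b-\bm e(\bm z)+\bm c)$ is non-negative on $O$ and zero at $\theta^\circ$. It is therefore zero, so $\bm b=\bm e(\bm z)-\bm c$.

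If $t^*$ is infinite, then $b_j$ is one of the two tail limits of $w_j(\cdot,\bm z)$. If $t^*$ is finite, then $\bm w(t^*,\bm z)=\bm b$, so $t^*$ attains the infimum in \eqref{eq:lin} for every $\theta\in O$. It follows that $\theta\cdot\partial_t\bm w(t^*,\bm z)=0$ on the open set $O$, whence $\partial_tw_j(t^*,\bm z)=0$. In both cases
\begin{equation}\label{eq:sard}
e_j(\bm z)-c_j\in\Lambda(\bm z),
\end{equation}
where $\Lambda(\bm z)$ consists of the critical values and the two tail limits of $w_j(\cdot,\bm z)$. This set is null by Sard's theorem, which says that the critical values of a continuously differentiable function on $\mathbb R$ have measure zero.

\emph{Step 4: connectedness.} Fix a causal order. The set $\Lambda(\bm z)$ depends only on the coordinates of $\bm z$ that precede $j$. Hold those fixed and vary the remaining ones. The continuous function $e_j$ then traces an interval, which is null by \eqref{eq:sard} and so is a point. Hence $e_j$ depends only on the set $S$ of members of $M$ that precede $j$. We conclude that
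\[
e_j=\E(e_j\mid\bm X_S)=\E(w_j\mid\bm X_S)=1.
\]

\emph{The local test.} Choose the coordinates of $\bm x_M$ in a causal order, placing each member of $R\cap M$ in its normal range. This yields an open box on which all shocks in $R\cap M$ vanish. Let $Z$ be its projection onto the coordinates $M\setminus j$. The set $Z$ is open and does not depend on $\pi$, and $\flo=\inf r_M$ on $Z$ by \eqref{eq:clean}. If $j$ passes the test, then $r_{M\setminus j}$ is constant on $Z$.

If $e_j$ is not constant on $Z$, then this imposes a non-trivial homogeneous linear equation on the frequencies, and we discard its solutions. Otherwise $e_j$ is constant everywhere by hypothesis. Its mean is one, so $e_j\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:many}]
Fix a competitor and one of its causal orders. Lemma \ref{lem:easy} applied to the competitor shows the following for every initial segment $M$ of this order with last member $j$:
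\begin{enumerate}[label=(\roman*)]
\item $j$ passes the relevant gap test;
\item $r_M$ depends on $x_j$ if and only if $j\in R'$;
\item $w_j'$ is given by \eqref{eq:extract} if $j\in R'$.
\end{enumerate}
Under A2, Lemma \ref{lem:basic}(b) and (ii) give $R\subseteq R'$. Hence $R'=R$ if $|R'|\le|R|$.

We now show by downward induction that every initial segment is clean in the true model. This holds for $[p]$. Let $M$ be a clean initial segment with last member $j$. If $j\in R$, then $j$ is removable by (i) and Lemma \ref{lem:hard}(a). If $j\notin R=R'$, then $j$ is removable by (ii) and Lemma \ref{lem:hard}(b). If instead $R$ contains the parents of its members, then every $j\notin R$ is removable by definition, and we need neither A2 nor the bound on $|R'|$.

Lemma \ref{lem:easy} applied to the true model now shows that $M\setminus j$ is clean. Together with (ii) and (iii), it also shows that $j\in R$ if and only if $j\in R'$, and that $w_j=w_j'$ in this case. Thus $R'=R$ and $w'=w$. Finally, $\pi'=\pi$ by Lemma \ref{lem:basic}(a).
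\end{proof}

\subsection*{Proofs for Error Shocks}
Fix a causal order of $\G$ and a second, arbitrary ordering. Let $V_j$ be the rank of $X_j$ given its predecessors in the second ordering. Both $\bm x\mapsto\bm U$ and $\bm x\mapsto\bm V$ are triangular $C^1$ diffeomorphisms from $\mathbb R^p$ onto $(0,1)^p$. We may therefore regard each $w_i=h_i(U_i)$ as a $C^1$ function of $\bm v$. Let $J_i\ne\emptyset$ be the set of coordinates of $\bm v$ on which it depends. The variables $w_i$ are independent, non-negative and non-constant.

\begin{lemma}\label{lem:curve}
Two non-constant $C^1$ functions of the same $V_j$ cannot be independent.
\end{lemma}
\begin{proof}
Each function has a non-zero derivative on some interval, so its law has a non-zero absolutely continuous part. The product of the two laws then has a non-zero absolutely continuous part in the plane. But the joint law lives on a $C^1$ curve, which has zero area.
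\end{proof}

\begin{lemma}\label{lem:add}
If each $w_i$ is a sum of functions of single coordinates of $\bm v$, then the sets $J_i$ are disjoint.
\end{lemma}
\begin{proof}
Since $\inf w_i=0$, we can write $w_i=\sum_j\lambda_{ij}(V_j)$ with $C^1$ functions satisfying $\inf\lambda_{ij}=0$. For an initial segment $M$ of the second ordering, put
\[
Y_i^M=\sum_{j\in M}\lambda_{ij}(V_j)=\inf_{\bm x_{[p]\setminus M}}w_i.
\]
Let $S$ contain the members of $M$ that precede $i$ in the true order. The last expression shows that $Y_i^M$ depends only on $\bm X_S$ and, if $i\in M$, on $X_i$.

The remainder $w_i-Y_i^M$ is independent of $\bm X_M$, and $w_i$ is independent of $\bm X_S$. For $s\ge0$, we thus have
\[
\E e^{-sw_i}=\E\big(e^{-sY_i^M}\,\big|\,\bm X_S\big)\,\E e^{-s(w_i-Y_i^M)}.
\]
The conditional Laplace transform of $Y_i^M$ is therefore constant, so $Y_i^M$ is independent of $\bm X_S$. Every $Y_l^M$ with $l$ before $i$ in the true order is a function of $\bm X_S$. It follows that the variables $Y_i^M$, $i\in R$, are mutually independent.

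Let $j$ be last in $M$. The vector $(Y_i^M)_i$ is the sum of the independent vectors $(Y_i^{M\setminus j})_i$ and $(\lambda_{ij}(V_j))_i$. The joint Laplace transform of the last vector is then a ratio of two transforms that factorize over $i$. Its components are hence independent, and at most one is non-constant by Lemma \ref{lem:curve}.
\end{proof}

Let $\mathcal C$ be the class of $C^1$ functions $H$ on $(0,1)^p$ that can be written, for each $j$, as
\begin{equation}\label{eq:C}
H=A(\bm v_{-j})+B(\bm v_{-j})f(v_j),\qquad f(\tfrac12)=0.
\end{equation}
If $H$ depends on $v_j$, then $B$ and $f$ are unique up to scale. We call them the \emph{slope} and the \emph{profile} of $H$ at $j$. We use two facts.

\emph{Fact 1.} In a linear space contained in $\mathcal C$, either all slopes at $j$ are proportional or all profiles at $j$ are proportional. Indeed, $Bf+B'f'$ has rank two unless $B\propto B'$ or $f\propto f'$. If two profiles are not proportional, then their slopes are. Every other profile fails to be proportional to one of these two, so its slope is proportional to theirs as well.

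\emph{Fact 2.} Each $H\in\mathcal C$ is a polynomial in its profiles, of degree at most one in each. This follows by interpolating \eqref{eq:C} between two values of each coordinate in turn. Profiles at different coordinates range freely over non-degenerate intervals. A product of two polynomials in them therefore vanishes identically only if one factor does.

\begin{lemma}\label{lem:prod}
Let $F,G\ge0$ be independent, non-constant functions of $\bm V$. If $\mathcal L=\textnormal{span}(1,F,G,FG)\subseteq\mathcal C$, then $F$ and $G$ depend on disjoint sets of coordinates.
\end{lemma}
\begin{proof}
\emph{Step 1: shared coordinates have proportional profiles.} Suppose that $F$ and $G$ have non-proportional profiles $f$ and $g$ at $j$. Then $1,f,g$ are linearly independent. By Fact 1, we can scale the profiles so that
\[
F=A_F+Bf,\quad G=A_G+Bg,\quad FG=A+Bh.
\]
Multiplying the first two identities shows that
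\begin{equation}\label{eq:mult}
A_Gf+A_Fg+Bfg-h\quad\text{is constant in }v_j
\end{equation}
at every $\bm v_{-j}$ with $B\ne0$.

If $1,f,g,fg$ are linearly independent, then \eqref{eq:mult} makes $A_F$, $A_G$ and $B$ constant on $\{B\ne0\}$. The continuous function $B$ is then a non-zero constant everywhere. Thus $F$ and $G$ depend only on $v_j$, contrary to Lemma \ref{lem:curve}.

Otherwise $fg$ is a combination of $1,f,g$. Subtract constants from $f$ and $g$, adjusting $A_F$ and $A_G$, so that $fg$ equals a constant $\gamma$. Now \eqref{eq:mult} gives $A_F=c_F$ and $A_G=c_G$ on $\{B\ne0\}$ for some constants. Fact 2, applied to $F$ and to $G$ separately, extends these equalities everywhere. Hence
\[
F-c_F=Bf,\qquad G-c_G=Bg.
\]
The product $\gamma B^2$ of these two functions is not identically zero, because they are independent and non-constant. Thus $\gamma\ne0$ and $B^2\in\mathcal L$.

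Lemma \ref{lem:curve} implies that $B$ depends on some $v_l$. Since $F\in\mathcal C$, we have $B=\alpha+\beta W(v_l)$, where $W$ is non-constant, $\beta\not\equiv0$, and $\alpha,\beta$ involve neither $v_j$ nor $v_l$. The slopes $\beta f$ and $\beta g$ of $F$ and $G$ at $l$ are not proportional. Fact 1 then forces $B^2$ to be affine in $W$. This is impossible, since $B^2$ contains the term $\beta^2W^2$.

\emph{Step 2: no coordinate is shared.} By Step 1, $F$ and $G$ are polynomials in one common family of profiles. Suppose that both depend on $v_j$, with profile $W$ and slopes $B_F,B_G$. Then $B_FB_G\not\equiv0$ by Fact 2, so $FG$ is not affine in $W$. Fact 1 makes all slopes at $j$ proportional. After multiplying $G$ by a non-zero constant, we have
\[
F=A_F+BW,\quad G=A_G+BW,\quad FG=A+Bh.
\]
Thus $(A_F+A_G)W+BW^2-h$ is constant in $v_j$ wherever $B\ne0$. The functions $1,W,W^2$ are linearly independent, so $B$ and $A_F+A_G$ are constant on $\{B\ne0\}$, and hence everywhere.

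Now $F+G$ depends only on $v_j$, while $F-G$ does not depend on it. These two variables are therefore independent. The Darmois--Skitovich theorem \cite{KLR} implies that two independent variables whose sum and difference are independent are Gaussian or constant. But $F$ is non-negative and non-constant, a contradiction.
\end{proof}

\begin{lemma}\label{lem:half}
If $J_i=\{j\}$, then $j=i$. If also $h_i$ is not constant on any interval, then $U_i=V_i$.
\end{lemma}
\begin{proof}
Choose $u$ with $h_i'(u)\ne0$. The set $\{U_i=u\}$ is a connected component of a level set of $w_i$ and has empty interior. Since $w_i$ is a function of $V_j$, this component has the form $\{V_j=v\}$. Matching the two components of the complement shows that $\{U_i<u\}$ equals $\{V_j<v\}$ or $\{V_j>v\}$.

Suppose that $j\ne i$. Membership in $\{U_i<u\}$ depends on $x_i$, so $i$ precedes $j$ in the second ordering. The event $\{U_i<u\}$ is then independent of $X_i$. However, $\xi=P(X_i\le0\mid\bm X_{\Pa(i)})$ lies in $(0,1)$, so
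\[
P(X_i\le0,\,U_i<u)=\E\min(\xi,u)>u\,\E\xi.
\]
This contradicts independence, and hence $j=i$.

Both $U_i$ and $V_i$ are uniform and increase with $x_i$, so $\{U_i<u\}=\{V_i<u\}$. If $h_i$ is not constant on any interval, then this holds for a dense set of $u$, which gives $U_i=V_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
It suffices to treat the competitors for which the second ordering is a causal order. Let $\mathcal C_1$ be the class of additive functions of $\bm v$, and let $\mathcal C_k=\mathcal C$ for $k\ge2$. The existence of such a competitor implies $r\in\mathcal C_k$.

Additivity is a system of homogeneous linear equations in the values of a function. Membership in $\mathcal C$ is a system of homogeneous quadratic equations, namely the vanishing of all $2\times2$ minors of the arrays $(\bm v_{-j},t)\mapsto H(\bm v_{-j},t)-H(\bm v_{-j},\frac12)$. Neither system is affected by adding a constant. Substituting \eqref{eq:r} therefore gives homogeneous polynomial equations in $(\pi_I)_{1\le|I|\le k}$. If one of these polynomials is non-zero, then we discard its zero set and no such competitor remains.

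Otherwise $\mathcal C_k$ contains the span of all $w_I$ with $|I|\le k$. The sets $J_i$ are then disjoint, by Lemma \ref{lem:add} if $k=1$ and by Lemma \ref{lem:prod} if $k\ge2$. For each $i\in R$, we have $r=A+Bw_i$, where $A$ and $B\ge\pi_i>0$ are polynomials in the other shocks. Hence $r$ depends on every coordinate in $J_i$. The competitor expresses $r$ through $\bm v_{R'}$ alone, so $R'$ contains the $|R|$ disjoint non-empty sets $J_i$.

If $|R'|\le|R|$, then each $J_i$ is a singleton. Lemma \ref{lem:half} gives $J_i=\{i\}$ and $R'=R$, together with the claim about ranks. Now vary $v_i$ alone in the two expressions for $r$. This gives $w_i=\alpha+\beta w_i'$ with constants $\alpha$ and $\beta>0$. Both shocks have infimum zero and mean one, so $w_i=w_i'$. Lemma \ref{lem:basic}(a) finally yields $\pi'=\pi$.
\end{proof}

\end{document}
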